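\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\sd}{\mathsf d}
\newcommand{\sA}{\sigma_A^2}

\title{Global Convergence and Exact Rates of a Bayesian Inference Algorithm with a Fixed Coupling Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the large-time behavior of the algorithm of \c{C}akmak and Opper for Gaussian latent variable models with rotation invariant covariance, in the matched teacher--student scenario and in the thermodynamic limit. Their analysis assumes convergence and identifies the rate with the de Almeida--Thouless eigenvalue $\mu$. We prove that the generic rate is $\max(\mu,\ell^2)$, where $\ell$ is a second, explicit eigenvalue. For the probit model we remove the assumption: the algorithm converges from every Gaussian initialization, for every bounded spectrum and every noise level. The second eigenvalue sets the rate of the noisy perceptron when examples are plentiful. With imbalanced classes the algorithm can diverge although $\mu$ is arbitrarily small. A recalibration that keeps the matrix fixed restores convergence at rate $\mu$ for all log-concave likelihoods.
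\end{abstract}

\section{Introduction}
Message passing algorithms turn the Thouless--Anderson--Palmer (TAP) equations of statistical mechanics into practical methods of inference. For large random systems, state evolution describes their iterates at any fixed time \cite{Bolthausen,MaPing,VAMP,Takeuchi20}. Whether the iterates converge is a separate question. Bolthausen \cite{Bolthausen} answered it for the Sherrington--Kirkpatrick model by following two-time correlations, and found the de Almeida--Thouless (AT) condition.

\c{C}akmak and Opper \cite{CO} carried this program over to Bayesian inference with Gaussian latent variables. They proposed a variant of vector approximate message passing (VAMP) that uses a single fixed matrix, and derived its effective single-node process. \emph{Assuming convergence}, they found that the squared distance to the fixed point decays like $\mu^t$, where $\mu<1$ is the AT condition. They therefore expected local convergence to be typical when the model matches the data.

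Later work has kept this assumption or avoided the transient that makes it necessary. It is kept in the study of mismatched, random sequential VAMP \cite{CLO22}, which lists global convergence as an open problem. The rigorous bound with the AT rate in \cite{CLO24}, for Gaussian matrices, starts the order parameters at their stationary values, which requires access to the teacher. The convergence proofs for Bayes-optimal VAMP in linear models \cite{Takeuchi22,LHK} retune the estimators at every step. Convergence with fixed parameters is known for regression with a sufficiently strong convex penalty \cite{GAK}. None of these results covers the algorithm of \cite{CO}. Its nonlinearity is tuned to the fixed point and is miscalibrated at finite times, so its order parameters follow a two-dimensional map.

This paper makes two main contributions. First, we determine the rate for an arbitrary likelihood. A second eigenvalue $\ell$, which belongs to the overall scale of the fields, changes both the rate and the stability criterion of \cite{CO}, and we show that this happens for ordinary perceptrons. Second, we prove global convergence for the probit model, the example treated in \cite{CO}, with no smallness condition on any parameter. The distinction between macroscopic and microscopic stability is known \cite{TK}, as is an instability of the Nishimori line caused by matrices with nonzero mean \cite{CKZ}. The instability found here occurs for rotation invariant matrices.

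Sections 2 and 3 recall the model and its TAP equations, and Section 4 the algorithm and its effective process. Section 5 states the two main theorems. Section 6 gives the perceptron examples and a remedy, and Section 7 concludes. All proofs are in the Appendix.

\section{Models with Gaussian latent variables}
A teacher draws $\bm\theta\sim N(\bm 0,\bm K)$ in $\mathbb R^N$ and then independent labels $y_i\sim p(y\vert\theta_i)$. The student knows $\bm K$, $\bm y$ and the likelihood. We take $\bm K=\bm O^\top\bm D\bm O$, where $\bm O$ is Haar orthogonal and $\bm D$ is deterministic, diagonal and uniformly bounded. The spectral distribution converges to the law of a \emph{non-constant} bounded variable $\sd\ge0$, and $q\doteq\E\,\sd$. Our main example is the probit model
\begin{equation}
y={\rm sign}(\theta-c+\sigma_0\epsilon),\qquad \epsilon\sim N(0,1),\quad\sigma_0\geq0. \label{probit}
\end{equation}
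The model in \cite{CO} has threshold $c=0$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\zeta\doteq\varphi/\Phi$.

\section{The TAP equations}
Let $m_\nu(\rho,y)$ be the mean of the density proportional to $p(y\vert\theta)e^{-\nu\theta^2/2+\rho\theta}$. Primes denote derivatives in $\rho$, so $m_\nu'$ is its variance. Let $(\theta,y)\sim N(\theta\vert0,q)p(y\vert\theta)$ and let $z$ be an independent standard normal. For a signal-to-noise ratio $k\ge0$ put
\begin{equation}
\rho_k\doteq k\theta+\sqrt k\,z,\qquad \chi_k\doteq\E[m'_{k+1/q}(\rho_k,y)],\qquad \Lambda(k)\doteq\frac1{\chi_k}-k-\frac1q .
\end{equation}
Then $m_{k+1/q}(\rho_k,y)=\E[\theta\vert\rho_k,y]$, and $\chi_k$ is the mean squared error of this estimate.

Throughout we fix a replica-symmetric (RS) solution, that is, a number $\kappa>0$ such that
\begin{equation}
\nu\doteq\kappa+\frac1q,\quad\chi\doteq\chi_\kappa,\quad\lambda\doteq\Lambda(\kappa)>0
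\qquad\text{satisfy}\qquad \chi=\E\frac{\sd}{1+\lambda\sd}. \label{rs}
\end{equation}
These are the equations of \cite{CO}. For the probit model a solution always exists (Appendix \ref{coords}). The TAP equations for the approximate posterior mean $\bm m$ are $\bm m=m_\nu(\bm\rho,\bm y)$ and $\bm K\bm\rho=(\nu\bm K-{\bf I})\bm m$.

\section{The iterative algorithm}
Define
\[
A(d)\doteq\frac{d}{\chi(1+\lambda d)}-1,\qquad \sA\doteq\E[A(\sd)^2]>0,\qquad f_\eta(\rho,y)\doteq\frac{m_\nu(\rho,y)}\eta-\rho .
\]
With $\bm A\doteq A(\bm K)$, the algorithm of \cite{CO} is
\begin{equation}
\eta(t)=\frac1N\sum_{i\le N}m_\nu'(\rho_i(t-1),y_i),\qquad \bm\rho(t)=\bm Af_{\eta(t)}(\bm\rho(t-1),\bm y). \label{alg}
\end{equation}
We allow any Gaussian initialization $\bm\rho(0)=\kappa(0)\bm\theta+\sqrt{\tau(0)}\,\bm z$, with $\bm z$ an independent standard normal vector and $(\kappa(0),\tau(0))\in\mathbb R\times[0,\infty)$. This includes $\bm\rho(0)=\bm 0$.

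The \emph{effective process} of \cite{CO} is $\rho(t)=\kappa(t)\theta+\phi(t)$, where $\phi$ is a centered Gaussian process independent of $(\theta,y)$. The variable $\phi(0)$ has variance $\tau(0)$ and is independent of the later ones. For $t\geq1$ put
\begin{gather*}
\chi(t)\doteq\E[m_\nu'(\rho(t-1),y)],\qquad \gamma(t)\doteq f_{\chi(t)}(\rho(t-1),y),\\
b(t)\doteq\E[\theta\gamma(t)]/q,\qquad\xi(t)\doteq\gamma(t)-b(t)\theta .
\end{gather*}
In this notation the recursions of \cite{CO} read, for $t,s\ge1$,
\begin{equation}
\kappa(t)=\frac\kappa\lambda b(t),\qquad
\E[\phi(t)\phi(s)]=\sA\,\E[\xi(t)\xi(s)]+\frac{\kappa(t)\kappa(s)}{\kappa^2}(\kappa-\lambda\sA). \label{eff}
\end{equation}
We write $\tau(t)\doteq\E[\phi(t)^2]$ and $\Delta(t,s)\doteq\E[(\rho(t)-\rho(s))^2]$.

As in \cite{CO}, the results below concern this process, so $N\to\infty$ precedes $t\to\infty$. Its link to the algorithm is an instance of state evolution \cite{VAMP,Takeuchi20}. Because the labels \eqref{probit} are discontinuous, we record the version we need and give the standard argument in Appendix \ref{appse}.

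\begin{proposition}\label{se}
For the likelihood \eqref{probit} and every fixed $T$, the empirical law of $(\theta_i,y_i,\rho_i(0),\dots,\rho_i(T))$ converges in probability, in Wasserstein-2 distance, to the law of the effective process. In particular, $\frac1N\Vert\bm\rho(t)-\bm\rho(s)\Vert^2\to\Delta(t,s)$ in probability.
\end{proposition}

\section{The results on convergence}
\subsection{Convergence rate of the algorithm}
The pair $(\kappa(t),\tau(t))$ evolves by an autonomous map with fixed point $(\kappa,\kappa)$. Let $\mathcal B$ be the set of initial pairs whose orbits converge to it. With $m\doteq m_\nu$ and $f\doteq f_\chi$ evaluated at $(\rho,y)=(\rho_\kappa,y)$, define
\begin{equation}
\mu\doteq\sA\,\E[f'^2],\qquad
\ell\doteq\frac1{q\lambda}\Big(\E[\rho\, m f']-\frac{q-\chi}{\chi^2}\,\E[\rho\, m'']\Big). \label{muell}
\end{equation}
The number $\mu$ is the rate $\mu_\rho$ of \cite{CO}.

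\begin{theorem}\label{rate}
Let the likelihood be arbitrary and let $0<\mu<1$.
\begin{itemize}
\item[(a)] If $|\ell|<1$, then $\mathcal B$ contains a neighborhood of $(\kappa,\kappa)$. If $|\ell|>1$, then $\mathcal B$ has Lebesgue measure zero.
\item[(b)] For every initialization in $\mathcal B$, $\rho(t)$ converges in $L^2$ to a limit $\rho(\infty)$, and $(\theta,y,\rho(\infty))$ has the RS law of $(\theta,y,\rho_\kappa)$.
\item[(c)] For almost every initialization in $\mathcal B$,
\begin{equation}
\lim_{t\to\infty}\frac1t\ln\Delta(t,\infty)=\ln\max(\mu,\ell^2). \label{newrate}
\end{equation}
For the remaining initializations in $\mathcal B$ the limit is $\ln\mu$.
\end{itemize}
\end{theorem}

The derivation in \cite{CO} differentiates the recursion for $\Delta$ while holding the single-time order parameters fixed. Their own relaxation contributes a term that decays like $\ell^{2t}$. The formula of \cite{CO} is thus generically correct exactly when $\ell^2\le\mu$.

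\subsection{Global convergence to the RS solution}
\begin{theorem}\label{global}
Consider the probit model with $c=0$, any $\sigma_0\ge0$ and any spectrum as in Section 2. Then $0<\mu<1$, $|\ell|<1$ and
\[
\mathcal B=\mathbb R\times[0,\infty).
\]
Hence the effective process of \eqref{alg} converges exponentially fast from every Gaussian initialization, and \eqref{newrate} holds for almost every one.
\end{theorem}

The proof first shows that the signal-to-noise ratio cannot exceed its RS value asymptotically. It then bounds the amplitude and the noise level against each other on the limit set of the orbit. This step rests on inequalities for the miscalibrated probit nonlinearity (Lemma \ref{key}).

\section{Perceptrons with many examples}
For a perceptron with input matrix $\bm X$ we have $\bm K=\bm X\bm X^\top$. The fraction $p_+\doteq\Pr(\sd>0)$ is then at most the number of weights per example. We let $p_+\to0$ at a fixed ratio $q/\sigma_0^2$. This covers both spectra considered in \cite{CO}, those of Gaussian and of column-orthogonal inputs. Put $w(x)\doteq\zeta(x)+\zeta(-x)$.

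\begin{theorem}\label{examples}
Consider \eqref{probit} with $\sigma_0=1$ and fixed $q$ and $c$. Along any sequence of spectra with mean $q$ and $p_+\to0$,
\[
\mu\to0,\qquad \ell\to\ell_0\doteq\frac{\E[\theta\,\varphi(\theta-c)\,w'(\theta-c)]}{\E[\varphi(\theta-c)\,w(\theta-c)]}.
\]
\begin{itemize}
\item[(a)] If $c=0$, then $0<\ell_0<1$. For small $p_+$ and $\rho(0)=0$, the limit in \eqref{newrate} equals $\ln\ell^2>\ln\mu$.
\item[(b)] As $c\to\infty$, $\ell_0\to-q$. So for $q>1$, large $c$ and then small $p_+$, the set $\mathcal B$ is null although the AT condition holds.
\item[(c)] For $q>2$, large $c$ and then small $p_+$, $\E[\rho(t)^2]$ grows at least exponentially from every initialization with $\kappa(0)=0$.
\end{itemize}
\end{theorem}

Theorem \ref{global} therefore does not extend to all log-concave likelihoods. A change of the scalar nonlinearity removes the problem and keeps the matrix $\bm A$. Start from $\bm\rho(0)=\bm 0$ and $k(0)=0$, and with $k=k(t-1)$ iterate
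\begin{subequations}\label{cal}
\begin{align}
\bm\rho(t)&=\bm A\bm\gamma(t),\qquad \bm\gamma(t)=\frac{\lambda}{\Lambda(k)}\Big[\frac1{\chi_k}m_{k+1/q}\Big(\frac k\kappa\bm\rho(t-1),\bm y\Big)-\frac k\kappa\bm\rho(t-1)\Big],\\
\frac{\kappa^2}{k(t)}&=\kappa+\lambda\sA\Big(\frac\lambda{\Lambda(k)}-1\Big).
\end{align}
\end{subequations}
The bracket is the optimal divergence-free estimator of Ma and Ping \cite{MaPing}. The effective process is \eqref{eff} with this $\gamma(t)$.

\begin{theorem}\label{repair}
Let $p(y\vert\theta)$ be log-concave in $\theta$. Then $\lambda\sA/\nu<1$, and the effective process of \eqref{cal} converges to the RS law with
\[
\Delta(t,\infty)=\frac{\kappa^2}{k(t)}-\kappa\le q\kappa\nu\Big(\frac{\lambda\sA}\nu\Big)^t,\qquad t\ge1 .
\]
If $\mu>0$, then $\Delta(t+1,\infty)/\Delta(t,\infty)\to\mu$.
\end{theorem}

\section{Summary and outlook}
Two eigenvalues govern the fixed-matrix algorithm: the AT eigenvalue $\mu$ and the scale eigenvalue $\ell$. Data-model matching and log-concavity control the first but not the second. For the probit model without a threshold, both are stable and the fixed point attracts all Gaussian initializations. For other log-concave likelihoods, the calibrated iteration \eqref{cal} converges with the same single matrix-vector product per step.

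We have not addressed $t\to\infty$ at fixed $N$, nor the mismatched setting of \cite{CLO22}. The proof of Theorem \ref{global} uses the Riccati equation satisfied by $\zeta$. It would be interesting to know whether the conclusion also holds for logistic regression.

\appendix
\numberwithin{equation}{section}

\section{The order parameter map}\label{prelim}
\paragraph{Regularity.} The function $m_\nu$ and its derivatives are the cumulants of $p(\theta\vert y)$ reweighted by $e^{-\kappa(\theta-\rho/\kappa)^2/2}$. This weight decreases with $|\theta-\rho/\kappa|$. By Chebyshev's association inequality it does not increase the even moments about $\rho/\kappa$. Hence
\begin{equation}
|\partial_\rho^{\,n-1}m_\nu(\rho,y)|^2\le C_n\big(\rho^{2n}+\E[\theta^{2n}\vert y]\big),\qquad n\ge1. \label{reg}
\end{equation}
This justifies the differentiations and Gaussian integrations by parts below, for every likelihood.

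\begin{lemma}[cf.\ \cite{MaPing}]\label{opt}
Let $\gamma_k\doteq m_{k+1/q}(\rho_k,y)/\chi_k-\rho_k$ and $\xi_k\doteq\gamma_k-\Lambda(k)\theta$. Then $\E[\theta\xi_k]=0$ and $\E[\xi_k^2]=\Lambda(k)$. Let $h\in L^2$ be a function of $(\rho_k,y)$ and of independent noise, with $\E[hz]=0$, and put $b_h\doteq\E[h\theta]/q$. Then
\[
\E[h\xi_k]=b_h,\qquad b_h^2\le\Lambda(k)\,\E[(h-b_h\theta)^2].
\]
\end{lemma}
\begin{proof}
By the definition of $\Lambda$,
\begin{equation}
\xi_k-\theta/q=(\E[\theta\vert\rho_k,y]-\theta)/\chi_k-\sqrt k\,z. \label{nish}
\end{equation}
Multiplying by $\theta$ and averaging gives $\E[\theta\xi_k]=0$. Multiplying by $h$ gives $\E[h\xi_k]=b_h$. The choice $h=\gamma_k$ is admissible by integration by parts and gives $\E[\xi_k^2]=\Lambda(k)$. The last claim is Cauchy--Schwarz applied to $b_h=\E[(h-b_h\theta)\xi_k]$.
\end{proof}

From $\E A(\sd)=0$ and the identity $\lambda dA(d)=\nu d-A(d)-1$ we obtain
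\begin{equation}
\lambda\E[\sd A(\sd)]=q\kappa,\qquad\lambda^2\E[\sd A(\sd)^2]=q\kappa^2+\kappa-\lambda\sA. \label{spec}
\end{equation}
By Cauchy--Schwarz, $\omega\doteq\lambda\sA/\kappa$ lies in $(0,1]$.

We use the coordinates $u\doteq\kappa(t)/\kappa$ and $k\doteq\kappa(t)^2/\tau(t)$, and mark their next values by $+$. With $b=b(t+1)$ and $\xi=\xi(t+1)$, \eqref{eff} becomes
\begin{equation}
u^+=\frac b\lambda,\qquad \frac\kappa{k^+}=1-\omega+\omega\Gamma,\qquad\Gamma\doteq\frac{\lambda\E[\xi^2]}{b^2}. \label{map}
\end{equation}
By Lemma \ref{opt}, $(u,k)=(1,\kappa)$ is a fixed point. When $\kappa(t),\tau(t)>0$, the field $\rho(t)$ is a multiple of $\rho_k$, and $\E[\gamma(t+1)\phi(t)]=0$ by the choice of $\chi(t+1)$. So the lemma also gives
\begin{equation}
\Gamma\ge\lambda/\Lambda(k). \label{gammalow}
\end{equation}

\paragraph{Log-concave likelihoods.} The derivative of the minimum mean squared error in the signal-to-noise ratio is minus the mean squared posterior variance \cite{GWSV}. Thus
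\[
\Lambda'(k)=\E[(m'_{k+1/q})^2]/\chi_k^2-1\ge0,\qquad \mu=\sA\Lambda'(\kappa).
\]
For a log-concave likelihood, the Brascamp--Lieb inequality \cite{BL} gives $m'_{k+1/q}\le(k+1/q)^{-1}$, and so $\Lambda'(k)\le\Lambda(k)/(k+1/q)$. Therefore
\begin{equation}
\Lambda\text{ is nondecreasing},\qquad \frac{\Lambda(k)}{k+1/q}\text{ is nonincreasing},\qquad \mu\le\frac{\lambda\sA}\nu\le\frac\kappa\nu<1. \label{lc}
\end{equation}

\section{Proof of Theorem \ref{rate}}
\subsection{The Jacobian}
Put $v\doteq\kappa/k$, so that $\rho=u(\kappa\theta+\sqrt{\kappa v}\,z)$. Let $\delta$ denote first variations at $u=v=1$, where $b=\E[\xi^2]=\lambda$. Then
\[
\delta\gamma=f'\,\delta\rho-\frac m{\chi^2}\E[m''\delta\rho],\qquad \delta\rho=\rho\,\delta u+\tfrac12(\rho-\kappa\theta)\,\delta v .
\]
We have $\delta u^+=\E[\theta\,\delta\gamma]/(q\lambda)$, $\E[\theta\vert\rho,y]=m$ and $\E[\theta m]=q-\chi$. This gives $\partial u^+/\partial u=\ell$.

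Since $\E[z\gamma]=0$ for all $(u,v)$, we have $\E[z\,\delta\gamma]=0$. By \eqref{nish},
\[
\delta\Gamma=\frac2\lambda\E[(\xi-\theta/q)\,\delta\gamma]=\frac2{\lambda\chi}\E[(m-\theta)\,\delta\gamma].
\]
Functions of $(\rho,y)$ are orthogonal to $m-\theta$, so only the term $-\frac\kappa2\theta f'\delta v$ of $\delta\gamma$ contributes. Moreover $\E[(\theta-m)\theta f']=\E[m'f']=\chi\E[f'^2]$. Hence $\delta v^+=\omega\,\delta\Gamma=\mu\,\delta v$. The Jacobian is triangular, with eigenvalues $\ell$ and $\mu$.

\subsection{Decay of the order parameters}\label{cones}
The first claim of (a) follows at once. Put $\varepsilon_t\doteq|\kappa(t)-\kappa|+|\tau(t)-\kappa|$. If $\ell^2\le\mu$, every convergent orbit satisfies $\limsup\varepsilon_t^{1/t}\le\max(\mu,|\ell|)\le\sqrt\mu$.

Now let $\ell^2>\mu$, so that $|\ell|>\mu$. Choose coordinates $(x_1,x_2)$, centered at the fixed point, in which the Jacobian is ${\rm diag}(\ell,\mu)$. On a small ball $\mathcal N$ the nonlinear remainder has Lipschitz constant $\epsilon'<(|\ell|-\mu)/2$ in the maximum norm. Suppose two orbits stay in $\mathcal N$ and their difference lies in the cone $|x_1|\ge|x_2|$. Then it remains in the cone, and its norm is multiplied by at least $|\ell|-\epsilon'$ at each step.

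Comparing a convergent orbit with the fixed point gives two alternatives:
\begin{itemize}
\item it eventually lies in the cone and is nonzero, and then $\varepsilon_t^{1/t}\to|\ell|$;
\item it eventually satisfies $|x_1|\le|x_2|$, and then $\limsup\varepsilon_t^{1/t}\le\mu$.
\end{itemize}
Call orbits of the second kind \emph{exceptional}. Two exceptional orbits that stay in $\mathcal N$ cannot have a nonzero difference in the cone. So their starting points lie on a Lipschitz graph, which is a null set.

The map $(\kappa(t),\tau(t))\mapsto(\kappa(t+1),\tau(t+1))$ sends $\mathbb R\times(0,\infty)$ to itself, because $\xi=0$ would force $m'$ to be constant and $\mu=0$. It is real analytic there, by \eqref{reg} and because its arguments enter only through the Gaussian density of $\rho$ given $\theta$. Its Jacobian determinant equals $\ell\mu\ne0$ at the fixed point, so it is nonzero almost everywhere. Preimages of null sets are therefore null, and the exceptional initializations form a null set. If $|\ell|>1$, every convergent orbit is exceptional. This completes (a).

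\subsection{Two-time correlations}
Fix an initialization in $\mathcal B$. Expand in normalized Hermite polynomials,
\[
f(\kappa\theta+\sqrt\kappa z,y)=\sum_nc_n(\theta,y)H_n(z),\qquad g_n\doteq\sA\E[c_n^2]/\kappa,\qquad \sum_nng_n=\mu .
\]
For large $t$ let $\bar\rho(t)\doteq\kappa\theta+\sqrt{\kappa/\tau(t)}\,\phi(t)$. By \eqref{reg}, both $\rho(t)-\bar\rho(t)$ and $\xi(t+1)-f(\bar\rho(t),y)+\lambda\theta$ are $O(\varepsilon_t)$ in $L^2$. If $r$ is the correlation coefficient of $\phi(t)$ and $\phi(s)$, then, as in \cite{Bolthausen},
\[
\sA\E[(f(\bar\rho(t),y)-f(\bar\rho(s),y))^2]=2\kappa\sum_ng_n(1-r^n)\le\mu\,\E[(\bar\rho(t)-\bar\rho(s))^2].
\]
By \eqref{eff}, $\Delta(t,s)$ equals $\sA\E[(\xi(t)-\xi(s))^2]$ plus a constant multiple of $(\kappa(t)-\kappa(s))^2$. Therefore
\begin{equation}
\sqrt{\Delta(t+1,s+1)}\le\sqrt{\mu\Delta(t,s)}+C(\varepsilon_t+\varepsilon_s). \label{contr}
\end{equation}
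Since $\Delta$ is bounded and $\mu<1$, it follows that $\Delta(t,s)\to0$ as $t,s\to\infty$. This proves (b). Letting $s\to\infty$ in \eqref{contr} gives
\begin{equation}
\limsup\Delta(t,\infty)^{1/t}\le\max\big(\mu,\ \limsup\varepsilon_t^{2/t}\big). \label{upper}
\end{equation}
In the other direction,
\begin{equation}
\Delta(t,\infty)\ge q(\kappa(t)-\kappa)^2+\big(\sqrt{\tau(t)}-\sqrt\kappa\big)^2\ge C^{-1}\varepsilon_t^2. \label{lower1}
\end{equation}

It remains to exclude decay faster than $\mu^t$. For $t\geq1$ realize $\phi(t)=\psi(t)+\psi_0\kappa(t)/\kappa$, where $\psi_0\sim N(0,\kappa-\lambda\sA)$ is independent of a Gaussian process $\psi$ with covariance $\sA\E[\xi(t)\xi(s)]$. The limits $\psi(\infty)$ and $\xi(\infty)=f(\rho(\infty),y)-\lambda\theta$ exist in $L^2$. Let $\mathcal F_t$ be generated by $\theta,y,\phi(0),\psi_0,\psi(1),\dots,\psi(t)$, and put
\[
\iota_t\doteq{\rm Var}(\rho(\infty)\vert\mathcal F_t)=\sA\,{\rm dist}_{L^2}^2\big(\xi(\infty),{\rm span}\{\xi(1),\dots,\xi(t)\}\big).
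\]
Then $\iota_0=\lambda\sA>0$ and $\iota_t\le\Delta(t,\infty)$. Since $\xi(1),\dots,\xi(t+1)$ are $\mathcal F_t$-measurable,
\[
\iota_{t+1}\ge\sA\,\E[{\rm Var}(\xi(\infty)\vert\mathcal F_t)]=\kappa\sum_ng_n\big(1-(1-\iota_t/\kappa)^n\big).
\]
Thus all $\iota_t$ are positive and $\liminf\iota_{t+1}/\iota_t\ge\mu$. Hence $\liminf\Delta(t,\infty)^{1/t}\ge\mu$. Together with \eqref{upper}, \eqref{lower1} and Appendix \ref{cones}, this proves (c). \qed

\section{Proof of Theorem \ref{global}}
\subsection{Coordinates for the probit model}\label{coords}
Put $M(x)\doteq x+\zeta(x)$ and $j\doteq-\zeta'=\zeta M$. The functions $M$ and $M'=1-j$ are the mean and variance of $N(x,1)$ conditioned to be positive, so $M>0$ and $0<j<1$. We use Sampford's inequality $\zeta''>0$ \cite{Sampford}. Thus $j$ decreases, and $j(0)=2/\pi$. We also use Owen's identity \cite{Owen}
\begin{equation}
\Phi(x)\Phi(-x)=\frac1\pi\int_0^1\frac{e^{-x^2(1+r^2)/2}}{1+r^2}\,{\rm d}r. \label{owen}
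\end{equation}

For \eqref{probit}, set $V\doteq\nu^{-1}+\sigma_0^2$, $\beta\doteq(\nu V)^{-1}\in(0,1]$ and $x\doteq(\rho/\nu-c)/\sqrt V$. Then
\begin{equation}
m_\nu=\frac\rho\nu+\frac{y\zeta(yx)}{\nu\sqrt V},\qquad m_\nu'=\frac{1-\beta j(yx)}\nu,\qquad J\doteq\E[j(yx)]. \label{mprobit}
\end{equation}
Since $m_\nu'$ is not constant, $\mu>0$. By \eqref{lc}, $\mu<1$.

These formulas also show that \eqref{rs} has a solution. With $k+1/q$ in place of $\nu$ and $\rho=\rho_k$, they give $\Lambda(k)/(k+1/q)=\beta J/(1-\beta J)>0$. This tends to $0$ as $k\to\infty$, because $\beta\to0$ if $\sigma_0>0$ and $J\to0$ if $\sigma_0=0$. So $\chi_k^{-1}\E[\sd/(1+\Lambda(k)\sd)]\to\infty$. By Jensen's inequality this continuous function is below $1$ at $k=0$, so it takes the value $1$.

From now on $c=0$. Let $Q\doteq q+\sigma_0^2$ and $W\doteq(\theta+\sigma_0\epsilon)/\sqrt Q$, so that $y={\rm sign}\,W$. At any time we can write $x=\alpha W+sZ$, where $Z$ is a standard normal independent of $W$, $s\ge0$, and $\alpha$ is a fixed positive multiple of $\kappa(t)$. By \eqref{mprobit},
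\[
\gamma=\frac h{\sqrt V(1-\beta J)},\qquad h\doteq y\zeta(yx)+Jx,\qquad J=\E[j(\alpha|W|+sZ)].
\]
Integration by parts, including the jump at $W=0$, gives $\E[hZ]=0$ and
\[
\E[hW]=B\doteq\sqrt{2/\pi}\,\E[\zeta(sZ)].
\]
The remainder $h-BW$ is therefore orthogonal to $\theta$ and $\epsilon$. Because of the jump, $S\doteq\E[(h-BW)^2]>0$. We obtain
\begin{equation}
b=\frac B{\sqrt{QV}(1-\beta J)},\qquad\frac{\E[\xi^2]}{b^2}=\sigma_0^2+\frac{QS}{B^2}. \label{bxi}
\end{equation}
In particular $\kappa(t),\tau(t)>0$ for all $t\ge1$, whatever the initialization.

For $t\ge1$ define $a,R>0$ by $\alpha=aR/\sqrt{1+R}$ and $s=a\sqrt{R/(1+R)}$. Then $x=ax_0$ and $W=(x_0+e)/\sqrt{1+R}$, with independent $x_0\sim N(0,R)$ and $e\sim N(0,1)$. Thus $\Pr(y=1\vert x_0)=\Phi(x_0)$, and $a$ measures the miscalibration of the field. Let a star mark values at the fixed point. Computing the covariance of $(x,W)$ gives
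\begin{equation}
\frac1R=\frac{\sigma_0^2}q+\frac Q{q^2k},\qquad a_*=1,\qquad1+R_*=\frac QV,\qquad\frac{\sigma_0^2}Q=\frac{1-\beta}{1+R_*}. \label{Rk}
\end{equation}

The variable $X\doteq yx_0$ has density $2N(x\vert0,R)\Phi(x)$. Write $\zeta_a\doteq\zeta(aX)$ and $\varsigma\doteq\sqrt{R/(1+R)}$. For any function $g$ of polynomial growth,
\begin{equation}
\E[g(X)\zeta_1]=\sqrt{\frac2{\pi(1+R)}}\;\E[g(\varsigma Z)]. \label{star}
\end{equation}
Put $P\doteq\E[\zeta_a\zeta_1]=B/\sqrt{1+R}$ and $U\doteq\E[X\zeta_a]$. Then
\begin{equation}
U=R(P-aJ),\qquad\E[\zeta_a^2]=J-aU,\qquad S=\E[\zeta_a^2]-P^2-U^2/R. \label{ids}
\end{equation}
The first identity is integration by parts in $x_0$. The second is $j=\zeta M$. The third holds because $S$ is the squared distance of $y\zeta_a$ from the span of $x_0$ and $e$, and $\E[ye\vert x_0,y]=\zeta_1$. The quantity $U$ decreases in $a$, and it vanishes at $a=1$ by \eqref{star}.

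\subsection{Inequalities for the miscalibrated nonlinearity}
\begin{lemma}\label{key}
Fix $R>0$ and regard $B,J,P,S$ as functions of $a>0$.
\begin{itemize}
\item[(i)] $0<{\rm d}\ln B/{\rm d}\ln a<1$.
\item[(ii)] $0\le{\rm d}\ln(1-J)/{\rm d}\ln a<1$. In particular $J\le2/\pi$.
\item[(iii)] If $a>1$, then $S+P^2<aP$ and $S<aP(1-J)$.
\item[(iv)] If $a\le1$, then $S+P^2\le J\le P/a$. If also $a\ge1-J$, then $S\le P(1-J)/a$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The lower bound follows from $\zeta''>0$. The upper bound follows from
\[
\zeta-x\zeta'=\zeta+xj=M-xM'>0,
\]
where we use the second expression for $x\ge0$ and the third for $x<0$. This also shows that $\zeta(ax)<a\zeta(x)$ for $a>1$.

(ii) We have $1-J=\E[M'(aX)]$. Since $(2\Phi(x)-1)\,x\,\zeta''(ax)\ge0$, its derivative in $a$ is at least that of
\[
\E[M'(ax_0)]=1-\frac1{2R}\E\Big[x_0^2\,\frac{\zeta(-ax_0)-\zeta(ax_0)}{ax_0}\Big].
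\]
By \eqref{owen}, $\Phi(x)\Phi(-x)$ is log-convex in $x^2$. Hence
\[
\frac{\zeta(-x)-\zeta(x)}x=-2\,\frac{{\rm d}\ln[\Phi(x)\Phi(-x)]}{{\rm d}(x^2)}
\]
is nonincreasing in $|x|$. This proves the lower bound, and letting $a\to0$ gives $J\le2/\pi$.

For the upper bound, condition on the direction of $(W,Z)$. The squared radius $L\doteq W^2+Z^2$ is exponential with mean $2$. In directions with $X\le0$, $M'(aX)$ is positive and nonincreasing in $a$. In the other directions $1-2/\pi\le M'(aX)\le1$, and integration by parts in the radius gives
\[
(a\partial_a-1)\E[M'(aX)]=\E[(L-3)M'(aX)]\le-\Big(1-\frac2\pi\Big)+\frac4\pi e^{-3/2}<0 .
\]

(iii) The first claim follows from $S+P^2\le\E[\zeta_a^2]$ and $\zeta_a<a\zeta_1$. For the second, \eqref{ids} gives
\begin{equation}
aP(1-J)-S=\E[\zeta_a(a\zeta_1-\zeta_a)]-(aJ-P)\,\E[\zeta_aM(X)]. \label{gap}
\end{equation}
With $x_+\doteq\max(x,0)$ we have
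\[
(a-1)(M(x)-x_+)\le a\zeta(x)-\zeta(ax)\le(a-1)\zeta(0).
\]
The left inequality follows from $-1<\zeta'<0$. The right one holds because the derivative of the middle term has the sign of $-x$. By (ii), $J$ is at most its value $\E[\zeta_1^2]$ at $a=1$. So \eqref{star} yields
\[
aJ-P\le\E[\zeta_1(a\zeta_1-\zeta_a)]\le(a-1)\tfrac2\pi\sqrt{1-\varsigma^2}.
\]
Thus \eqref{gap} is at least $(a-1)\E[\zeta_aG(X)]$, where
\[
G(x)\doteq c_1M(x)-x_+,\qquad c_1\doteq1-\tfrac2\pi\sqrt{1-\varsigma^2}\in(0,1).
\]
The function $G$ changes sign once, from positive to negative, at some $\bar x>0$. The ratio $\zeta(ax)/\zeta(x)$ is at least $1$ for $x\le0$. It decreases for $x\ge0$, where its logarithmic derivative is $M(x)-aM(ax)<0$. Therefore
\[
\E[\zeta_aG(X)]\ge\frac{\zeta(a\bar x)}{\zeta(\bar x)}\,\E[\zeta_1G(X)].
\]
By \eqref{star}, the last expectation has the sign of $\E[G(\varsigma Z)]$. Convexity of $M$ gives $\E[G(\varsigma Z)]\ge\sqrt{2/\pi}\,(c_1-\varsigma/2)$. This is positive, since
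\[
\tfrac2\pi\sqrt{1-\varsigma^2}+\tfrac12\varsigma\le\sqrt{4/\pi^2+1/4}<1 .
\]

(iv) Here $U\ge0$, so the first claim follows from \eqref{ids}. Since $M'$ increases, $M(x)-M(ax)\ge(1-a)M'(0)\,x$ for all $x$. Multiplying by $\zeta_a$ and averaging gives $P+U\ge J$. For $Y\doteq P-aJ=U/R$ this means $Y\ge(1-a)J/(1+R)$. At fixed $a$, $R$ and $J$,
\[
P=aJ+Y\ \text{ increases with }Y,\qquad S=J-aRY-(aJ+Y)^2-RY^2\ \text{ decreases with }Y.
\]
Inserting the lower bound for $Y$ gives
\[
P(1-J)-aS\ge\frac{J(1-a)}{1+R}\Big(1-J-aR\,[J-a(1-J)]\Big).
\]
Put $r^2\doteq a^2R$. Because $a\ge1-J$, it suffices to prove
\begin{equation}
r^2\,[J-(1-J)^2]\le(1-J)^2. \label{need}
\end{equation}

The variable $aX$ has density $2N(x\vert0,r^2)\Phi(x/a)$. Replacing $\Phi(x/a)$ by $\Phi(x)$ does not decrease the mean of the decreasing function $j$. Jensen's inequality in \eqref{owen} gives P\'olya's bound $4\Phi(x)\Phi(-x)\ge e^{-2x^2/\pi}$. Using $J=\E[\zeta_1^2]$ in the calibrated case, we get
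\[
J\le\E\frac{\varphi(rZ)^2}{\Phi(rZ)\Phi(-rZ)}\le\frac{2/\pi}{\sqrt{1+(2-4/\pi)r^2}},
\]
that is, $(2-4/\pi)\,r^2J^2\le4/\pi^2-J^2$.

We may assume $J>(1-J)^2$, since otherwise \eqref{need} is trivial. As $1-8/\pi^2\ge3/16$,
\[
2\Big(\frac4{\pi^2}-J^2\Big)+[J-(1-J)^2]=3J(1-J)-\Big(1-\frac8{\pi^2}\Big)\le\frac94J(1-J).
\]
The inequality of arithmetic and geometric means now gives
\[
\Big(\frac4{\pi^2}-J^2\Big)[J-(1-J)^2]\le\frac{81}{128}J^2(1-J)^2 .
\]
Since $81/128<2-4/\pi$, \eqref{need} follows.
\end{proof}

\subsection{The orbit is precompact}
By \eqref{map} and \eqref{bxi},
\begin{equation}
u^+=\frac B{B_*}\,\frac{1-\beta J_*}{1-\beta J}. \label{uplus}
\end{equation}
Let $F(a)$ be this expression at $R=R_*$, where $a=u$. By Lemma \ref{key}(i) and (ii), ${\rm d}\ln F/{\rm d}\ln a\in(-1,1)$. In particular $|\ell|=|F'(1)|<1$, and
\begin{equation}
F(a)>a\ \ (a<1),\qquad F(a)>1/a\ \ (a>1),\qquad F(a)\ge1-J_*\ \ (a\ge1). \label{F}
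\end{equation}
The last bound uses $B\geq B_*$.

By \eqref{gammalow} and \eqref{lc},
\[
\Gamma\ge\min\Big(1,\frac\nu{k+1/q}\Big)\ge\min(1,\kappa/k).
\]
Then \eqref{map} gives
\begin{equation}
(k^+-\kappa)_+\le\frac\kappa\nu\,(k-\kappa)_+. \label{snr}
\end{equation}

Introduce the noise coordinate
\[
n\doteq\frac{uR_*}R=a\sqrt{\frac{1+R_*}{1+R}},\qquad\text{so that}\qquad \hat s\doteq\frac s{s_*}=\sqrt{un}.
\]
Write $\bar k\doteq\max(1,k/\kappa)$. By \eqref{map} and \eqref{Rk}, $R_*/R^+$ is a convex combination of $1$ and $\Gamma$, so it is at most $\bar k\,\Gamma$. Also $(1+R)/(1+R_*)\le\bar k$. By \eqref{bxi} and \eqref{Rk},
\[
u^+\Gamma=\frac{\E[\xi^2]}b=\frac na\cdot\frac{S+(1-\beta)P^2(1+R)/(1+R_*)}{P(1-\beta J)} .
\]
Combining these facts,
\begin{equation}
n^+\le\bar k^2\,\frac na\,H,\qquad H\doteq\frac{\beta S+(1-\beta)(S+P^2)}{\beta P(1-J)+(1-\beta)P}. \label{nplus}
\end{equation}
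Lemma \ref{key}(iii) and (iv) give
\begin{equation}
H<a\quad(a>1),\qquad H\le1/a\quad(1-J\le a\le1). \label{H}
\end{equation}
For all $a\le1$ we also have $nH/a\le\sqrt{1+R_*}\,J/(B(1-J))\le C$, because $J\le2/\pi\le B$.

Thus $n^+\le\bar k^2\max(n,C)$. The product of the factors $\bar k^2$ over time converges by \eqref{snr}, so $n$ is bounded above. By \eqref{uplus}, $u$ is bounded away from $0$, and hence so are $R=R_*u/n$ and $k$. By \eqref{snr}, $k$ and $R$ are bounded above, and hence so is $u=nR/R_*$. The orbit of $(u,k)$ therefore stays in a compact subset of $(0,\infty)^2$.

\subsection{The limit set is the fixed point}
Let $\Omega$ be the set of limit points of the orbit. It is nonempty and compact, and each of its points has a preimage in $\Omega$. By \eqref{snr}, on $\Omega$ we have $k\le\kappa$ and $R\le R_*$. Consequently
\[
\bar k=1,\qquad u\le\hat s\le n,\qquad\hat s\le a\qquad\text{on }\Omega .
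\]
Let $\underline u\doteq\min_\Omega u$ and $\bar n\doteq\max_\Omega n$.

Compare a point of $\Omega$ with the point $(a,R)=(\hat s,R_*)$. The latter has the same $s$, hence the same $B$. Its $\alpha$ is at least as large, so its $J$ is no larger. By \eqref{uplus} and Lemma \ref{key}(ii),
\begin{equation}
u^+\ge F(\hat s)\ \text{ on }\Omega,\qquad\text{and}\qquad J\ge J_*\ \text{ if in addition }\hat s\le1. \label{comp}
\end{equation}

Take a point of $\Omega$ with $u^+=\underline u$. If $\hat s<1$, then \eqref{F} gives $\underline u>\hat s\ge u$, which is impossible. So $1\le\hat s\le\bar n$, and \eqref{F} yields
\begin{equation}
\bar n\ge1,\qquad\underline u\ge1-J_*,\qquad\underline u\ge1/\bar n,\ \text{ strictly if }\bar n>1. \label{low}
\end{equation}

Next take a point of $\Omega$ with $n^+=\bar n$. If $a>1$, then \eqref{nplus} and \eqref{H} give $\bar n<n$, which is impossible. So $\hat s\le a\le1$. By \eqref{comp} and \eqref{low}, $a\ge u\ge1-J_*\ge1-J$. The second bound in \eqref{H} therefore applies, and
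\[
\bar n\le\frac n{a^2}=\frac{\hat s^2}{a^2u}\le\frac1{\underline u}.
\]
With \eqref{low} this forces $\bar n=1$ and $\underline u\ge1$. Since $u\le n$ on $\Omega$, we have $u=n=1$ there. So $\Omega$ consists of the fixed point alone. \qed

\section{Proof of Theorem \ref{examples}}
We use \eqref{mprobit} with $\sigma_0=1$, so $\beta=1/(1+\nu)$. At the fixed point $\E[x^2]\le q+c^2$, so $J_*\ge\E[j(|x|)]$ is bounded away from $0$. On the other hand,
\[
\beta J_*=1-\nu\chi=\lambda\chi=\E\frac{\lambda\sd}{1+\lambda\sd}\le p_+ .
\]
Hence $\nu\to\infty$, while $\lambda=\nu\beta J_*/(1-\beta J_*)$ stays bounded away from $0$ and $\infty$. Since $|f'|\le\beta/(1-\beta)=1/\nu$ and $\sA\le\kappa/\lambda$, we get $\mu\le1/(\lambda\nu)\to0$.

At any state, integration by parts in $\theta$ and $\E[\partial_\rho\gamma]=0$ give
\begin{equation}
b=\frac{\E[\varphi(\theta-c)\,w(x)]}{\sqrt V(1-\beta J)}. \label{bc}
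\end{equation}
Now $\ell$ is the derivative of $\ln b$ at $u=1$ along $\rho=u\rho_\kappa$. In the limit, $\beta\to0$, $V\to1$ and $\rho_\kappa/\nu\to\theta$ in every $L^p$. As $\zeta$ and its derivatives grow at most polynomially, $\ell\to\ell_0$ and $\lambda\to\E[\varphi(\theta-c)w(\theta-c)]$.

(a) By \eqref{map}, \eqref{bxi} and \eqref{Rk}, the map $(u,R)\mapsto(u^+,R^+)$ converges locally in $C^1$ to $(u,R)\mapsto(B/B_*,q)$. Its derivative in $u$ at $(1,q)$ is $(\ell_0,0)$, and $0<\ell_0<1$ by Lemma \ref{key}(i). Hence there is an $\epsilon'>0$ such that, for all small $p_+$, the set
\[
\{\,|R-R_*|<\epsilon'|u-1|,\ \ |u-1|<\epsilon'\,\}
\]
is mapped into itself, with $|u^+-1|\ge\frac12\ell_0|u-1|$ on it.

For the limit map, the orbit of $\rho(0)=0$ has $R=q$ for $t\ge1$. By Lemma \ref{key}(i), its $u$ increases strictly to $1$. So it enters the above set at a finite time, and by continuity so does the true orbit for small $p_+$. Then $\liminf\varepsilon_t^{1/t}\ge\ell_0/2>\mu$. The orbit is not exceptional in the sense of Appendix \ref{cones}, and \eqref{newrate} holds.

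(b) Under the weight $\varphi(\theta-c)$, the variable $\theta$ is normal with mean $cq/(1+q)$ and variance $q/(1+q)$. We have $w(x)=|x|+O(1)$, $|w'|\le1$, and $w'(x)\to-1$ as $x\to-\infty$. So the weighted mean of $\theta w'(\theta-c)$ is asymptotic to $-cq/(1+q)$, and that of $w(\theta-c)$ to $c/(1+q)$. Thus $\ell_0\to-q$, and Theorem \ref{rate}(a) applies.

(c) Since $w(x)\ge|x|$, \eqref{bc} gives at every state
\[
u^+\ge\frac{|\E[\varphi(\theta-c)\,x]|}{\lambda\sqrt V}=|q_1u-q_2|,\qquad q_2\doteq\frac{c\,\E[\varphi(\theta-c)]}{\lambda V},\qquad q_1\doteq\frac\kappa\nu\,\frac q{1+q}\,q_2 .
\]
Letting $p_+\to0$ and then $c\to\infty$ gives $q_2\to1+q$ and $q_1\to q$. So we may assume $q_1>2$. If $u(0)=0$, then $u(1)\ge q_2>q_2/(q_1-1)$. From then on $u(t)-q_2/(q_1-1)$ grows by a factor of at least $q_1$ per step. Finally, $\E[\rho(t)^2]\ge q\kappa^2u(t)^2$. \qed

\section{Proof of Theorem \ref{repair}}
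By \eqref{lc}, $\lambda\sA/\nu<1$, and for $0\le k\le\kappa$ we have $\Lambda(k)>0$ and
\begin{equation}
0\le\frac\lambda{\Lambda(k)}-1\le\frac{\kappa-k}{k+1/q}. \label{calb}
\end{equation}
By induction, Lemma \ref{opt} gives $b(t)=\lambda$ and $\E[\xi(t)^2]=\lambda^2/\Lambda(k(t-1))$. Hence $\kappa(t)=\kappa$ and $\tau(t)=\kappa^2/k(t)\ge\kappa$, so that $k(t)\rho(t)/\kappa$ is again of the form $\rho_{k(t)}$. By \eqref{calb},
\[
\tau(1)-\kappa\le\lambda\sA q\kappa,\qquad\tau(t+1)-\kappa\le\lambda\sA\,\frac{\kappa(\tau(t)-\kappa)}{\kappa^2+\tau(t)/q}\le\frac{\lambda\sA}\nu(\tau(t)-\kappa).
\]

Next we show that $\E[\phi(t)\phi(s)]=\tau(t)$ for $1\le s\le t$. This nested structure is known for Bayes-optimal VAMP \cite{Takeuchi22,LHK}. Suppose it holds up to time $t-1$. For $2\le s\le t$, the difference $\rho(s-1)-\rho(t-1)$ is independent of $(\theta,y,\rho(t-1))$, while $\gamma(1)$ depends only on $y$. Each $\gamma(s)$ is orthogonal to $\phi(t-1)$ by integration by parts. Lemma \ref{opt} with $h=\gamma(s)$ gives $\E[\xi(s)\xi(t)]=\lambda^2/\Lambda(k(t-1))$, and \eqref{eff} completes the induction.

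It follows that $\Delta(s,t)=\tau(s)-\tau(t)$, which proves the formula and the bound. If $\mu=\sA\Lambda'(\kappa)>0$, then $\Lambda(k)<\lambda$ for $k<\kappa$, so $\tau(t)>\kappa$ for all $t\geq1$. The map $\tau(t)\mapsto\tau(t+1)$ has derivative $\mu$ at $\kappa$, which gives the limit of the ratio. \qed

\section{Proof of Proposition \ref{se}}\label{appse}
We follow the conditioning method of \cite{Bolthausen,VAMP,Takeuchi20}. Write $\bm\theta=\bm O^\top\hat{\bm\theta}$ with $\hat{\bm\theta}=\bm D^{1/2}\bm g$, where $\bm g$ is standard normal and independent of $\bm O$. Put $\bm\xi(t)\doteq f_{\eta(t)}(\bm\rho(t-1),\bm y)-b(t)\bm\theta$. The iteration is
\[
\hat{\bm\xi}(t)=\bm O\bm\xi(t),\qquad\hat{\bm\rho}(t)=A(\bm D)\big(b(t)\hat{\bm\theta}+\hat{\bm\xi}(t)\big),\qquad\bm\rho(t)=\bm O^\top\hat{\bm\rho}(t).
\]

Reveal these products one at a time. Given the relations $\bm O\bm u_i=\bm v_i$ revealed so far, $\bm O$ is a Haar isometry between the orthogonal complements of the two spans \cite{VAMP,Takeuchi20}. Suppose the empirical laws on each side converge in Wasserstein-2 distance, with linearly independent limits $u_i$. Let the next input $\bm x$ have limit $\sum_ic_iu_i+x_\perp$, with $x_\perp$ orthogonal to all $u_i$.
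\begin{itemize}
\item If $x_\perp\ne0$, then $\bm O\bm x$ has limit $\sum_ic_iv_i+\Vert x_\perp\Vert Z$. Here $Z$ is a standard normal independent of all earlier variables on its side.
\item If $x_\perp=0$, we replace $\bm O\bm x$ by $\sum_ic_i\bm v_i$ and reveal nothing. The error is $o(\sqrt N)$ in probability. It remains so in later steps, because $m_\nu$ is Lipschitz, $m_\nu'$ is bounded and uniformly continuous, and $\chi(t)>0$.
\end{itemize}
The same rule applies to $\bm O^\top$.

The first product makes $\theta$ Gaussian and independent of $(\epsilon,z)$. The label is a bounded, almost everywhere continuous function of $(\theta,\epsilon)$, so it converges jointly with them.

Assume that $\theta,\rho(1),\dots,\rho(t-1)$ are jointly Gaussian and independent of $(\epsilon,z)$, and that $\hat\xi(1),\dots,\hat\xi(t-1)$ are jointly Gaussian and independent of $(\sd,g)$. Since $\E A(\sd)=0$, the $\hat\xi$'s are orthogonal to $\hat\theta$ and the $\hat\rho$'s. By isometry the same holds without hats.

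We have $\eta(t)\to\chi(t)$. The limit $\xi(t)$ is orthogonal to $\theta$ by definition, and to the earlier $\phi$'s by integration by parts. So $\hat\xi(t)$ is a linear combination of the earlier $\hat\xi$'s and a fresh Gaussian. In turn $\hat\rho(t)$ is orthogonal to all $\hat\xi$'s. So $\rho(t)$ is a linear combination of $\theta,\rho(1),\dots,\rho(t-1)$ and a fresh Gaussian. This closes the induction.

Finally, isometry gives
\[
\E[\theta\rho(t)]=b(t)\E[\sd A(\sd)],\qquad \E[\rho(t)\rho(s)]=b(t)b(s)\E[\sd A(\sd)^2]+\sA\E[\xi(t)\xi(s)].
\]
By \eqref{spec} these are the recursions \eqref{eff}. The same argument applies to \eqref{cal}. \qed

\end{document}
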